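# Counting the lags of variance-optimal difference quotients in varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The derivative of a coefficient function can be estimated by a convex combination of $k$ symmetric difference quotients of a two-step kernel estimator. We ask how many of these quotients the combination with smallest conditional variance needs. We assume a uniform index, bounded covariates and homoscedastic errors. The second-step kernel, with bandwidth $h_2$, is a symmetric Pólya frequency density whose log Fourier transform is asymptotic to $-\alpha|\xi|^\gamma/2$, where $1\le\gamma\le2$. This covers the Gaussian, logistic and hyperbolic secant kernels, but no compactly supported kernel. When $k/(nh_2)\to T$, the optimal weights converge weakly to a measure with a finite number $N(T)$ of atoms. We prove that $N(T)\sim C_{\alpha,\gamma}T^{2\gamma/(2\gamma-1)}$ as $T\to\infty$, with an explicit constant, and we find the limiting distribution and typical spacing of the atoms. The same law governs the minimum energy measures of these kernels on a long interval. For second derivatives we prove only that the limiting weights have finite support.

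**Keywords:** varying coefficient model; derivative estimation; optimal weights; minimum energy measure; total positivity

**Mathematics Subject Classification:** 62G05, 62G20, 41A55

## 1. Introduction

Varying coefficient models allow the coefficients of a linear regression to change with an index variable [1]. When the coefficient functions differ in smoothness, the two-step estimator of Fan and Zhang [2] gives each one its own bandwidth. Their derivatives are needed for bias correction and bandwidth selection, and one way to obtain them is to difference the fitted curve.

Weighted symmetric difference quotients were studied in ordinary nonparametric regression by Charnigo et al. [3] and Liu and De Brabanter [4]. Quotients of raw responses are uncorrelated, so the best weights are proportional to the squared spacings and every quotient is used. Huo, Wang and Zhou [5] apply the quotients to the two-step estimator, which makes them strongly correlated. For the first derivative they retain the squared-spacing weights, which minimize an upper bound on the variance. For the second derivative they minimize the exact variance over the simplex numerically, and they leave the form of the solution open.

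Smoothing before differencing raises a question that does not arise for raw data: *how many of the available quotients does the best convex combination need?* Its large-sample form is a minimum energy problem on an interval. Problems of this type also describe high minima of Gaussian processes [6] and maximum diversity [7]. Chakrabarty and Samorodnitsky [8] proved that the minimizer has finite support for very smooth kernels. To our knowledge, the growth of that support has not been determined for any kernel considered here.

The closest results concern a different functional, the capacity of the Gaussian channel with amplitude bound $A$. Its optimal input is finitely supported [9], and Dytso et al. [10] bounded the number of atoms by $O(A^2)$ using total positivity and complex zero counting. Abbott and Machta [11] derived the order $A^{4/3}$ heuristically from a slowly varying comb of atoms. A lower bound of that order was proved in [12]. Sharp asymptotics appeared very recently in [13, 14], and [13] obtains by heat flow the limiting atom density $\frac23(1-|u|)^{1/3}$.

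In this paper, we obtain a sharp counting law for the variance problem over a whole class of kernels. For the Gaussian kernel, the exponent and the density agree with those of the channel problem. In general the exponent is $2\gamma/(2\gamma-1)$, which takes every value in $[4/3,2]$, and the constant depends only on the high-frequency decay of the kernel. The proof uses no heat flow. The lower bound comes from a weighted energy identity and the half-relaxed limits of Barles and Perthame [15]. As in [12], flatness of a smoothed measure then forces many atoms. The upper bound compares the minimizer with a comb like that of [11], through a variant of the Chebyshev–Markov–Stieltjes separation argument [16].

Section 2 treats the first derivative and states the counting law. Section 3 treats the second derivative, and Section 4 concludes. All proofs are in the Appendix.

## 2. First order derivative estimation

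### 2.1. Estimation approach and limiting weights

Consider $n$ independent observations from
$$Y=\sum_{l=1}^p a_l(U)X_l+\varepsilon,\qquad \mathbb E(\varepsilon\mid U,X)=0,\quad \operatorname{Var}(\varepsilon\mid U,X)=\sigma^2>0 .$$
The first step fits all coefficients by local linear regression with kernel $K_1$ and bandwidth $h_1$. The second step subtracts the first $p-1$ fitted terms from $Y$ and fits $a_p$ by local linear regression with kernel $K$ and bandwidth $h_2$. Call the result $\hat a_p$. The estimator of [5] is
$$\hat a_p^{(1)}(U_{(i)})=\sum_{j=1}^k\omega_j\,\frac{\hat a_p(U_{(i+j)})-\hat a_p(U_{(i-j)})}{U_{(i+j)}-U_{(i-j)}},\qquad \omega_j\ge0,\quad\sum_j\omega_j=1. \tag{2.1}$$
We call weights *optimal* if they minimize the variance of (2.1) given the design $\mathcal D$.

For Fourier transforms we write $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$. Let $\mathcal P(\alpha,\gamma)$ be the class of probability densities $R$ with
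$$\frac1{\hat R(\xi)}=E(\xi)=e^{b_0\xi^2}\prod_{j\ge1}\Big(1+\frac{\xi^2}{b_j^2}\Big),\qquad L(\xi):=\log E(\xi)\sim\alpha\xi^\gamma\quad(\xi\to\infty). \tag{2.2}$$
Here $b_0\ge0$, $0<b_1\le b_2\le\cdots$, $\sum_{j\ge1} b_j^{-2}<\infty$, and the product may be finite or empty. The product form characterizes symmetric Pólya frequency densities [17, 18]. Throughout, $\alpha>0$ and $1\le\gamma\le2$.

- (A1) $U$ is uniform on $[0,1]$, $X$ is bounded, and $\Omega(u)=\mathbb E(XX^T\mid U=u)$ is continuous and positive definite on $[0,1]$.
- (A2) $K_1$ is a symmetric Lipschitz density with compact support. Also $h_2\to0$, $nh_2^2\to\infty$, $h_1/h_2\to0$, $nh_1/\log n\to\infty$ and $i/n\to u_0\in(0,1)$.
- (A3) $K\in\mathcal P(\alpha/2,\gamma)$, so that $R=K*K\in\mathcal P(\alpha,\gamma)$.

For $R\in\mathcal P(\alpha,\gamma)$ and $r\in\{0,1\}$, put
$$H(s,t)=\frac{R(s-t)+(-1)^rR(s+t)}{(st)^r},\qquad V(\omega)=\iint H(s,t)\,\omega(ds)\,\omega(dt), \tag{2.3}$$
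with $H$ extended continuously to $st=0$. The case $r=1$ belongs to (2.1). The case $r=0$ is the classical minimum energy problem.

**Proposition 1.** *Among probability measures on $[0,T]$, $V$ has a unique minimizer $\omega_T$. Its support is a finite set $t_1<\dots<t_{N(T)}$.*

**Proposition 2.** *Assume (A1)–(A3) and $k/(nh_2)\to T\in(0,\infty)$, and take $r=1$. Identify the weights with $\omega=\sum_j\omega_j\delta_{j/(nh_2)}$. Then, uniformly over the weights,*
$$nh_2^3\operatorname{Var}\big[\hat a_p^{(1)}(U_{(i)})\mid\mathcal D\big]=\tfrac12\sigma^2\,(\Omega(u_0)^{-1})_{pp}\,V(\omega)+o_p(1).$$
*The optimal weights converge weakly in probability to $\omega_T$. The smallest limiting variance can be attained with $N(T)$ quotients, and not with fewer.*

### 2.2. Asymptotic properties of the optimal weights

Define the local frequency
$$q_T(t)=\Big\{\frac{2\pi(2\gamma-1)(T-t)}{\alpha^2\gamma^2}\Big\}^{1/(2\gamma-1)},\qquad 0\le t\le T .$$

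**Theorem 1.** *Let $R\in\mathcal P(\alpha,\gamma)$ with $1\le\gamma\le2$, and let $r\in\{0,1\}$. The following hold as $T\to\infty$.*

*(a) The number of atoms satisfies*
$$N(T)\sim\frac1{2\pi}\int_0^Tq_T(t)\,dt=\frac{2\gamma-1}{4\pi\gamma}\Big\{\frac{2\pi(2\gamma-1)}{\alpha^2\gamma^2}\Big\}^{\frac1{2\gamma-1}}\,T^{\frac{2\gamma}{2\gamma-1}} .$$

*(b) The empirical distribution of the points $t_j/T$ converges weakly to the density $\frac{2\gamma}{2\gamma-1}(1-x)^{1/(2\gamma-1)}$ on $[0,1]$.*

*(c) Fix $\epsilon>0$. For large $T$, every $t_j\in[\epsilon T,(1-\epsilon)T]$ satisfies $t_{j+1}-t_j\le(1+\epsilon)2\pi/q_T(t_j)$. All but $o(N(T))$ of them also satisfy $t_{j+1}-t_j\ge(1-\epsilon)2\pi/q_T(t_j)$.*

Table 1 lists the standard examples. Every $\gamma\in(1,2)$ also occurs, by taking $b_0=0$ and $b_j=j^{1/\gamma}$.

**Table 1.** Number of quotients needed for three second-step kernels.

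| $K(x)$ | $(\alpha,\gamma)$ | $N(T)\sim$ |
|---|---|---|
| $(2\pi)^{-1/2}e^{-x^2/2}$ | $(1,2)$ | $\frac3{8\pi}\big(\frac{3\pi}2\big)^{1/3}T^{4/3}$ |
| $e^x/(1+e^x)^2$ | $(2\pi,1)$ | $T^2/(8\pi^2)$ |
| $1/(\pi\cosh x)$ | $(\pi,1)$ | $T^2/(2\pi^2)$ |

**Remark 1.** The law has a short informal explanation. Convolution with $R$ damps a comb of slowly varying frequency $q(t)$ by $e^{-L(q)}$ and shifts its phase by $\frac12L'(q)^2|q'|$. Optimality requires the smoothed comb to have its minima at the atoms, so the shift must equal $\pi$. Integrating from the endpoint gives $\int_0^{q}L'(\xi)^2d\xi\approx2\pi(T-t)$.

**Corollary 1.** *Let $r=1$. Under the assumptions of Proposition 2, the squared-spacing weights of [5] converge weakly in probability to $\omega_T^\circ(dt)=3t^2T^{-3}dt$. For every $T$, $V(\omega_T^\circ)>V(\omega_T)$. As $T\to\infty$, the ratio of these values tends to $1$, and $\omega_T$ rescaled to $[0,1]$ converges weakly to $3x^2dx$.*

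The weights of [5] therefore describe the optimal distribution of mass on long windows, although the optimum puts that mass on finitely many lags.

**Corollary 2.** *For $R\in\mathcal P(\alpha,\gamma)$ with $1\le\gamma\le2$, the probability measure on $[-T,T]$ with smallest energy $\iint R(s-t)\,\omega(ds)\,\omega(dt)$ has $(1+o(1))\pi^{-1}\int_0^Tq_T(t)\,dt$ atoms.*

## 3. Second order derivative estimation

The second derivative estimator of [5] is a convex combination, over $1\le j\le k_2$, of
$$2\,\frac{\hat a_p[U_{(i+j)},U_{(i+j+k_1)}]-\hat a_p[U_{(i-j-k_1)},U_{(i-j)}]}{U_{(i+j+k_1)}+U_{(i+j)}-U_{(i-j-k_1)}-U_{(i-j)}}, \tag{3.1}$$
where brackets denote divided differences. Its weights are defined by the quadratic program (3.4) of [5], which minimizes the conditional variance.

**Proposition 3.** *Assume (A1)–(A3), $k_1/(nh_2)\to T_1\in(0,\infty)$ and $k_2/(nh_2)\to T_2\in(0,\infty)$. The optimal weights for (3.1), placed at the points $j/(nh_2)$, converge weakly in probability to a nonrandom measure with finite support.*

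## 4. Conclusions

For the kernels in (A3), the variance-optimal weights concentrate on finitely many lags as the sample grows. For the first derivative, Theorem 1 gives the number, distribution and typical spacing of these lags on long windows.

The limits are taken successively, first in $n$ and then in $T$, and we do not count the nonzero entries of the finite-sample solution. The criterion is variance alone. Compactly supported second-step kernels, which [5] assumes, are not covered. We also do not obtain a counting law for (3.1), whose covariance has an additional oscillating Fourier factor.

## Appendix: Proofs

For a measure $\omega$ on $[0,\infty)$, define the distribution $\mu_\omega$ by
$$\langle\mu_\omega,f\rangle=\int s^{-r}\{f(s)+(-1)^rf(-s)\}\,\omega(ds),$$
with the integrand extended continuously to $0$. For compactly supported $\omega$,
$$V(\omega)=\frac1{4\pi}\int\hat R\,|\hat\mu_\omega|^2 . \tag{A.1}$$

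### A1. Proofs of the propositions and corollaries

**Proof of Proposition 1.** The functional $V$ is weakly continuous, and by (A.1) it is positive and strictly convex. Perturbing the minimizer toward $\delta_t$ gives $\int H(s,t)\omega_T(ds)\ge V(\omega_T)$ on $[0,T]$, with equality on the support. The left side is real analytic in $t$, since $\hat R$ decays exponentially, and it tends to $0$ at infinity. Equality can therefore hold at only finitely many points of $[0,T]$. ∎

**Proof of Proposition 2.** Write $h=h_2$, $\Omega=\Omega(u_0)$ and $z_j=(U_j-i/n)/h-s$. The coefficient of $\varepsilon_j$ in $\hat a_p(i/n+hs)$ is
$$c_j(s)=\ell_j(s)-\sum_m\ell_m(s)\sum_{l<p}X_{ml}\,w_{lj}(U_m).$$
Here $\ell_j$ is the second-step weight, and $w_{lj}(u)$ is the weight of $Y_j$ in the first-step estimate of $a_l(u)$.

All derivatives of $K$ decay exponentially. The second-step moment matrix converges, with its derivatives in $s$, to $\Omega_{pp}\operatorname{diag}(1,\int z^2K)$. Thus, uniformly for bounded $s$ and $\nu\le2$,
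$$nh\,\partial_s^\nu\ell_j=X_{jp}\,\partial_s^\nu K(z_j)/\Omega_{pp}+o_p(1)e^{-c|z_j|}.$$
The uniform law of large numbers for kernel sums [19] gives $nh_1|w_{lj}(u)|\le O_p(1)1\{|U_j-u|\le Ch_1\}$ on $[0,1]$. Uniformly for $u-i/n=O(h)$, it also gives
$$nh_1w_{lj}(u)=K_1\Big(\frac{U_j-u}{h_1}\Big)e_l^T\Omega^{-1}X_j+o_p(1),\qquad \frac1{nh_1}\sum_mK_1\Big(\frac{U_m-u}{h_1}\Big)X_{mp}X_{ml}=\Omega_{pl}+o_p(1).$$
Since $h_1/h\to0$, we may replace $z_m$ by $z_j$ in the sum defining $c_j$. Using $X_{jp}=\sum_{l\le p}\Omega_{pl}e_l^T\Omega^{-1}X_j$, we obtain
$$nh\,\partial_s^\nu c_j=\partial_s^\nu K(z_j)\,e_p^T\Omega^{-1}X_j+o_p(1)$$
uniformly for bounded $z_j$, with envelope $O_p(1)e^{-c|z_j|}$. Consequently,
$$nh\operatorname{Cov}\big[\hat a_p(i/n+hs),\hat a_p(i/n+ht)\mid\mathcal D\big]\to\sigma^2(\Omega^{-1})_{pp}R(s-t) \tag{A.2}$$
in probability, locally uniformly, together with derivatives of order at most two in each variable.

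Each quotient in (2.1) is an average of $\hat a_p'$, and $\max_j|U_{(j)}-j/n|=o_p(h)$. The average of $-R''(x-y)$ over $[-s,s]\times[-t,t]$ is $H(s,t)/2$. This proves the variance formula. The other claims follow from uniqueness and weak compactness, since probability measures with fewer than $N(T)$ atoms form a closed set. ∎

**Proof of Proposition 3.** The quotient (3.1) is the integral of $\hat a_p''$ against a trapezoidal probability density. After rescaling, this density is uniformly close in $L^1$ to $p_t$ with $t=j/(nh_2)$, where
$$\hat p_t(\xi)=\frac{\sin(T_1\xi/2)\,\sin((t+T_1/2)\xi)}{(T_1/2)(t+T_1/2)\,\xi^2}.$$
By (A.2), the limiting covariance is proportional to $\int\xi^4\hat R\,\hat p_s\hat p_t\,d\xi$. It is strictly positive definite, because $\int\hat p_t\,\omega(dt)\equiv0$ forces a finite signed measure $\omega$ on $[0,T_2]$ to vanish. It is analytic in $t>-T_1/2$ and tends to $0$ as $t\to\infty$. The two preceding proofs now apply. ∎

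**Proof of Corollary 1.** The first claim follows from the bound on the order statistics, and the second from Proposition 1. Rescale to $[0,1]$. By (A.1) and $\hat R\le1$, the rescaled energy of $\omega_T^\circ$ is at most $3$. By Fatou's lemma, any weak limit of the rescaled $\omega_T$ has a density $f$, and $\int_0^1f^2x^{-2}dx$ is at most the lower limit of the corresponding energies. Cauchy–Schwarz bounds this integral below by $3$, with equality only for $f=3x^2$. ∎

**Proof of Corollary 2.** The minimizer is unique and hence symmetric. Apply Theorem 1 with $r=0$. ∎

### A2. Rescaling and estimates for the kernel

Put $\Lambda=(T^\gamma/\alpha)^{1/(2\gamma-1)}$, so that $c\Lambda\le T\le C\Lambda^{3/2}$. Constants $c,C>0$ do not depend on $T$, and all statements are for large $T$. Replace $R$ by $R_T(x)=TR(Tx)$ and $[0,T]$ by $[0,1]$. From now on $H$ is formed with $R_T$. Write $D=-i\,d/dx$ and
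$$E_T(\zeta)=E(\zeta/T),\qquad L_T=\log E_T,\qquad \ell(\xi)=\Lambda|\xi/\Lambda^2|^\gamma,$$
$$\kappa_*(x)=\{2\pi(2\gamma-1)\gamma^{-2}(1-|x|)_+\}^{1/(2\gamma-1)}.$$
Then $Tq_T(Tx)=\Lambda^2\kappa_*(x)$, and $\gamma^2\kappa_*^{2\gamma-2}|\kappa_*'|=2\pi$ for $0<|x|<1$.

The *potential* of a measure $\nu$ on $[0,\infty)$ is $\Psi_\nu(t)=\int H(s,t)\nu(ds)-1$. The measure $\lambda(ds)=s^{2r}ds$ has potential zero. Let $\nu$ be the minimizer divided by its energy, with atoms $x_1<\dots<x_N$, and set
$$\mu=\mu_\nu,\qquad \mu_0=\mu-x^rdx,\qquad \Phi=R_T*\mu_0=x^r\Psi_\nu .$$
By the proof of Proposition 1, $x^r\Phi\ge0$ on $[-1,1]$ and $\Phi(\pm x_j)=0$. These zeros are at least double if $0<x_j<1$. An atom at $0$ gives a zero of order at least $2+r$.

Restricting (A.1) to $|\xi|\le1$ shows that the energy is bounded below. Hence $\nu$ has bounded mass, and
$$|\hat\mu(\xi)|\le C(1+|\xi|),\qquad |\Phi^{(m)}(x)|\le\Lambda^{C_m}(1+|x|). \tag{A.3}$$

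**Lemma 1.**

*(i) For each $\epsilon>0$, real $\xi$ and complex $\zeta$,*
$$|E_T(\xi+\zeta)|\le E_T(|\xi|+|\zeta|)\le\exp\{(1+\epsilon)\ell(\xi)+\epsilon\Lambda+C_\epsilon|\zeta|^2/\Lambda^3\}.$$
*For real $\zeta$, also $\hat R_T(\xi+\zeta)\le\exp\{-(1-\epsilon)\ell(\xi)+\epsilon\Lambda+C_\epsilon\zeta^2/\Lambda^3\}$.*

*(ii) $\Lambda L_T'(\Lambda^2\zeta)\to\gamma\zeta^{\gamma-1}$ locally uniformly in $\operatorname{Re}\zeta>0$.*

*(iii) There is $\beta_0>0$ such that $|E_T|\ge c$ on the strip $|\operatorname{Im}\zeta|\le\beta_0\Lambda$. On the part of this strip where $|\operatorname{Re}\zeta|\le\kappa\Lambda^2$, we have $|L_T'|\le C_\kappa/\Lambda$.*

*(iv) $|E_T(\xi+i\beta)|\ge E_T(|\xi|-|\beta|)$ for $|\xi|\ge|\beta|$.*

*Proof.* Part (i) follows from $|L_T-\ell|\le\epsilon\ell+C_\epsilon$ and $(s+t)^\gamma\le(1+\epsilon)s^\gamma+\epsilon+C_\epsilon t^2$. Part (iv) and the first claim in (iii) follow from $|1+\zeta^2/b^2|\ge1+\operatorname{Re}\zeta^2/b^2$ and $T\ge c\Lambda$.

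In a thin horizontal strip, and in closed subsectors of the right half-plane, $|\zeta^2+b_j^2|\ge c(|\zeta|^2+b_j^2)$. There
$$|L'(\zeta)|\le CL'(|\zeta|)\le 2CL(|\zeta|)/|\zeta|\le C'(1+|\zeta|^{\gamma-1}).$$
This completes (iii). Together with Vitali's theorem, applied to $\Lambda^{-1}L_T(\Lambda^2\zeta)$, it gives (ii). ∎

Let $\chi$ be the probability density proportional to $e^{-w\Lambda^3x^2}$, where $w>0$ is a small constant. Put
$$P(x,\xi)=\int\Phi(t)\chi(t-x)e^{-i\xi t}dt.$$

**Lemma 2.** *For each $\epsilon>0$ and all sufficiently small $w$, with $z=x+iy$,*
$$\big|e^{-i\xi z}E_T(D)[e^{i\xi\,\cdot}\chi](z)\big|\le\exp\{(1+\epsilon)\ell(\xi)+\epsilon\Lambda+w\Lambda^3(2y^2-x^2/2)\}, \tag{A.4}$$
$$|P(x,\xi)|\le(1+|x|)\exp\{-(1-\epsilon)\ell(\xi)+\epsilon\Lambda\}. \tag{A.5}$$

*Proof.* The expression in (A.4) is $(2\pi)^{-1}\int E_T(\xi+\zeta)e^{-\zeta^2/(4w\Lambda^3)+i\zeta z}d\zeta$. Move the contour to $\operatorname{Im}\zeta=w\Lambda^3x$, and apply Lemma 1(i) with $\epsilon/2$ and $C_{\epsilon/2}w\le1/8$.

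The contribution of $R_T*\mu$ to $|P|$ is at most $\int\hat R_T(\xi+\zeta)|\hat\mu(\xi+\zeta)|\hat\chi(\zeta)d\zeta$, which Lemma 1(i) and (A.3) control. The contribution of $x^r$ is at most $C(1+|x|+|\xi|)e^{-\xi^2/(4w\Lambda^3)}$. Polynomial factors in $\Lambda$ and $\xi$ are absorbed by adjusting $\epsilon$. ∎

### A3. Decay of the potential and the size of gaps

**Lemma 3.** *Let $u(x)=\limsup_{T\to\infty,\ x'\to x}\Lambda^{-1}\log|\Phi(x')|$. Then $u\le-\kappa_*^\gamma$.*

*Proof.* **Step 1: a point of contact.** The function $u$ is upper semicontinuous and nonpositive. It suffices to show that, for $0<\eta<1$,
$$u(x)\le W(x):=-\big\{(1-\eta)\kappa_*\big(\sqrt{x^2+\eta^2}\big)\big\}^\gamma.$$
Otherwise $u-W$ has a positive maximum at some $x_0$. Write $u_*=u(x_0)$ and $W(x_0)=-\kappa_1^\gamma$. Then $u_*>-\kappa_1^\gamma$, $\kappa_1>0$, $|x_0|<1$, and $W$ is smooth near $x_0$.

Put $v=W'(x_0)$ if $u_*<0$, and $v=0$ if $u_*=0$. Then
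$$|v|\gamma\kappa_1^{\gamma-1}<2\pi, \tag{A.6}$$
and $v\ne0$ implies $x_0\ne0$ and $u_*<0$. Write $z=x-x_0$. For large $M$ we have $u(x)\le u_*+vz+Mz^2/8$ on $\mathbb R$. By compactness and (A.3),
$$|P(x,\xi)|\le\exp\{\Lambda(u_*+vz+Mz^2/4+o(1))\} \tag{A.7}$$
uniformly in $x$ and $\xi$. Take $M$ so large that $v^2/M<u_*+\kappa_1^\gamma$, and also $v^2/M<-u_*/2$ if $v\neq0$.

**Step 2: an identity.** Let $\tau=-\operatorname{sgn}(v)\Lambda^{-3/2}$, which is zero if $v=0$. Define
$$g=e^{-\Lambda(vz+Mz^2)},\quad G=g\Phi,\quad \beta_y=\Lambda(v/2+My),\quad m_y=g^{1/2}e^{-\Lambda M(z-y)^2/2},\quad G_y=m_y\Phi .$$
With $C_0=(\Lambda M/\pi)^{1/2}$, we have
$$\Phi=C_0\int e^{2\beta_yz-\Lambda My^2}G\,dy,\qquad G_y=e^{\beta_yz-\Lambda My^2/2}G.$$
For a polynomial $Q$, Parseval's identity therefore gives
$$\int(G+\tau G')\,Q(D)\Phi\,dx=\frac{C_0}{2\pi}\iint(1-i\tau\zeta)Q(\zeta)|\hat G_y(\xi)|^2d\xi\,dy,\qquad\zeta=\xi-i\beta_y .$$
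Let $Q$ run through the Taylor polynomials of $E_T$. They satisfy $|Q(\zeta)|\le E_T(|\zeta|)$, so $Q(D)\Phi\to\mu_0$ as tempered distributions. The bounds in Step 4 justify dominated convergence on the right. Hence
$$\int(x^r-r\tau)G\,dx+\frac{C_0}{2\pi}\iint\operatorname{Re}\{(1-i\tau\zeta)E_T(\zeta)\}|\hat G_y(\xi)|^2d\xi\,dy=\langle\mu,G+\tau G'\rangle. \tag{A.8}$$

**Step 3: the outer terms of (A.8).** Only an atom at $1$ can contribute to the right side. The first integrand is nonnegative except where $|x|>1$ or, when $r=1$, where $x$ lies between $0$ and $\tau$. These exceptional sets stay away from $x_0$. After increasing $M$, their contribution and the right side are both $O(e^{\Lambda(u_*-1)})$.

Choose a sequence $T\to\infty$, $x'\to x_0$ that realizes $u_*$. Let $J$ be the interval of length $e^{-\epsilon\Lambda}$ centered at $x'$, where $0<\epsilon<1$. By (A.3), $\Phi$ differs on $J$ from a Taylor polynomial of large fixed degree by at most $e^{\Lambda(u_*-2)}$. Polynomials $Q$ of fixed degree satisfy $\int_J|x^rQ|\ge c|J|^2\sup_J|Q|$. Since $\epsilon$ is arbitrary, the first integral in (A.8) is at least $e^{\Lambda(u_*-o(1))}$ along this sequence.

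To reach a contradiction, it remains to bound the double integral below by $-e^{\Lambda(u_*-c)}$.

**Step 4: the double integral.** Let $\kappa=|\xi|/\Lambda^2$. If $v=0$, put $\kappa_0=0$. Otherwise fix $\kappa_0\in(0,\kappa_1)$ with $2\kappa_0^\gamma<-u_*/4$. For small fixed $\delta$, the integrand is nonnegative on $\{|y|\le\delta,\ \kappa_0\le\kappa\le\kappa_1\}$. When $v=0$, this holds because Lemma 1(iii) gives $|\arg E_T(\zeta)|<\pi/2$. When $v\ne0$, put $\vartheta=-\operatorname{Im}L_T(\zeta)$. Then
$$\operatorname{Re}\{(1-i\tau\zeta)E_T(\zeta)\}=|E_T(\zeta)|\{(1-\tau\beta_y)\cos\vartheta-\tau\xi\sin\vartheta\},$$
and Lemma 1(ii) gives $\vartheta=\operatorname{sgn}(\xi)(v/2+My)\gamma\kappa^{\gamma-1}+o(1)$. By (A.6), $\operatorname{sgn}(v\xi)\vartheta$ stays in a compact subset of $(0,\pi)$. The sine term is therefore positive and of order $\Lambda^{1/2}$, and it dominates.

For the remaining region, write the Gaussian $m_y$ as $\tilde m_y*\chi$, with $0\le\tilde m_y\le2m_y$. Then $\hat G_y(\xi)=\int\tilde m_y(x)P(x,\xi)dx$. Cauchy–Schwarz and Lemma 1(i) give
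$$|\hat G_y(\xi)|^2\le C\int g\,e^{-\Lambda M(z-y)^2/2}|P(x,\xi)|^2dx,$$
$$(1+|\tau\zeta|)E_T(|\zeta|)\le\exp\{(1+\epsilon)\ell(\xi)+\epsilon\Lambda+C(1+y^2)\}.$$
Integrating these Gaussian bounds shows that each remaining part contributes at most $\exp\{\Lambda(e+O(\epsilon)+o(1))\}$ in absolute value, with $e$ as follows.

- For $\kappa\ge\kappa_1$, apply (A.5) to both factors of $|P|^2$. This gives $e=v^2/(2M)-\kappa_1^\gamma$.
- For $\kappa\le\kappa_1$ and $|y|\ge\delta$, apply (A.5) to one factor and (A.7) to the other. This gives $e=u_*-M\delta^2/4$.
- For $\kappa<\kappa_0$, apply (A.7) to both factors. This gives $e=2u_*+v^2/M+2\kappa_0^\gamma$.

In each case $e<u_*$. Choosing $\epsilon$, and then $w$, small completes the proof. ∎

**Lemma 4.** *Fix $\kappa,\epsilon>0$, and put $q=\kappa\Lambda^2$. There is a constant $B$ with the following property. If $x_0\in[1/\Lambda,1]$ and $(x_0-\pi/q,x_0+\pi/q)$ contains no atom of $\nu$, then*
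$$\sup_{|x-x_0|\le B/\Lambda}|\Phi(x)|\ge e^{-\Lambda(\kappa^\gamma+\epsilon)} .$$

*Proof.* The function $f_0(x)=(1+\cos qx)/((\pi/q)^2-x^2)$ has integral zero and spectrum in $[-q,q]$. It is positive only for $|x|<\pi/q$. Let $f(x)=(f_0\chi)(x-x_0)$. Then
$$\int f=\int f_0\,\{\chi-\chi(\pi/q)\}\ge1,$$
because the last integrand is nonnegative and $|x|\le\pi/(2q)$ alone contributes at least $c\Lambda^{5/2}$. By symmetry, $\int x^rf\,dx\ge1/\Lambda$.

At the atoms $f\le0$, while $f$ and $f'$ are $O(e^{-c\Lambda})$ on $(-\infty,x_0/2]$. Thus $\langle\mu,f\rangle\le Ce^{-c\Lambda}$, and
$$\frac1{2\Lambda}\le|\langle\mu_0,f\rangle|=\Big|\int\Phi\,E_T(D)f\,dx\Big| .$$
Write $f_0$ as a Fourier integral and apply (A.4) with a smaller $\epsilon$. This gives
$$|E_T(D)f(x)|\le\exp\{\Lambda(\kappa^\gamma+\epsilon/2)-w\Lambda^3(x-x_0)^2/2\}.$$
By (A.3), the region $|x-x_0|>B/\Lambda$ contributes at most $e^{-\Lambda}$ when $B$ is large. The claim follows. ∎

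### A4. A comparison principle

We use Schoenberg's theorem [17]: convolution with a Pólya frequency density does not increase the number of sign changes. For lists $S$ in $[0,\infty)$ and $Y$ in $(0,\infty)$ of length $m$, put
$$\Delta_m(S;Y)=\frac{\det[H(s_i,y_j)]}{\prod_{i<j}(s_j^2-s_i^2)(y_j^2-y_i^2)},\qquad\Delta_0=1 .$$
This is symmetric in each list, and it extends continuously to repeated points by divided differences. The next lemma is a classical type of statement [18]; we include its proof.

**Lemma 5.** *$\Delta_m(S;Y)>0$.*

*Proof.* Suppose $\Delta_m(S;Y)=0$. By symmetry, some $f=R_T*\Theta$ has at least $2m$ real zeros counted with multiplicity. Here $\Theta\neq0$ is a combination of $2m$ point masses and consecutive derivatives of point masses at $\pm Y$.

We first remove part of the kernel so as to obtain $2m$ sign changes. If $b_0>0$, decrease $b_0$ slightly. Near each zero, the rescaled function converges to a Hermite polynomial of degree equal to the multiplicity, so that zero splits into simple real zeros.

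If $b_0=0$, there are infinitely many factors in (2.2). Apply Rolle's theorem to $e^{\pm bx}f$, which vanishes at one infinity. Each operator $d/dx\pm b$ lowers the multiplicity of each chosen zero by one and supplies one new sign change for each distinct chosen zero. After $2m$ quadratic factors have been removed, there are at least $2m$ sign changes.

In either case, the remaining kernel is a Pólya frequency density. Since $\Theta$ is a limit of signed measures with $2m$ atoms, Schoenberg's theorem permits at most $2m-1$ sign changes. This is a contradiction. Thus $\Delta_m$ has constant sign, and that sign is positive because $S=Y$ gives a Gram determinant. ∎

**Lemma 6.** *Let $\nu^\pm$ be nonnegative measures of polynomial growth on $[0,\infty)$, with $\nu^-$ of unbounded support. Let $s_0>0$. Suppose that $\nu^-$ restricted to $[0,s_0)$ consists of $i-1$ atoms, none at $0$, and that $\nu^+$ restricted to $(s_0,\infty)$ consists of $l$ atoms. Put $m=2i+2l$. Then $\Psi_{\nu^+}$ and $\Psi_{\nu^-}$ cannot vanish, with multiplicity, on respective ordered lists $Y^+$ and $Y^-$ of $m$ positive points satisfying $y_j^-\le y_j^+$ for all $j$.*

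*Proof.* Suppose that they do. Let $Z$ list $s_0$ once and each of the stated atoms twice, so that it has $m-1$ entries. Define
$$f_Y(s)=\Delta_m(s,Z;Y)\prod_{z\in Z}(s^2-z^2).$$
This function is nonpositive on $[0,s_0]$ and nonnegative on $[s_0,\infty)$. It is a linear combination of divided differences of $H(s,\cdot)$ at $Y$. The assumed zeros of the potentials therefore give
$$\int f_{Y^+}\,d\lambda=\int f_{Y^+}\,d\nu^+\le0,\qquad\int f_{Y^-}\,d\lambda=\int f_{Y^-}\,d\nu^->0. \tag{A.9}$$
For $s<s'$, $y'<y$ and a list $W$ of length $m-1$, Sylvester's determinant identity reads
$$\begin{aligned}&\Delta_m(s,Z;y',W)\Delta_m(s',Z;y,W)-\Delta_m(s,Z;y,W)\Delta_m(s',Z;y',W)\\&\qquad=(s'^2-s^2)(y^2-y'^2)\,\Delta_{m-1}(Z;W)\,\Delta_{m+1}(s,s',Z;y',y,W)>0 .\end{aligned}$$
Changing one entry at a time shows that the positive ratio $\varrho(s)=\Delta_m(s,Z;Y^+)/\Delta_m(s,Z;Y^-)$ is nondecreasing. Hence $f_{Y^+}\ge\varrho(s_0)f_{Y^-}$ everywhere, contradicting (A.9). ∎

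### A5. The comparison measure

Fix a small $\eta>0$. For $\theta\in[1+\eta,1+2\eta]$, let
$$\bar\kappa_\theta(x)=\{(1+\eta)\,2\pi(2\gamma-1)\gamma^{-2}\max(\theta-|x|,\eta/2)\}^{1/(2\gamma-1)} .$$
These functions are uniformly Lipschitz and take values in a fixed interval $[\kappa_-,\kappa_+]\subset(0,\infty)$. Let $\kappa$ be the convolution of $\bar\kappa_\theta$ with the centered normal density of standard deviation $\rho/\Lambda$, where $\rho$ is a large constant. Put
$$q=\Lambda^2\kappa,\qquad\phi_\theta(x)=(1-r)\pi+\int_0^xq ,$$
and define $\tilde x_j$ by $\phi_\theta(\tilde x_j)=2\pi j$. The positive points among these are $\tilde x_1<\tilde x_2<\cdots$. On the strip $|\operatorname{Im}z|\le\rho/\Lambda$,
$$|q'|\le C\Lambda^2,\qquad|q''|\le C\Lambda^3/\rho, \tag{A.10}$$
with $C$ independent of $\rho$.

**Lemma 7.** *There are constants $\rho$ and $\rho'\ge1$ such that the following holds for large $T$ and every $\theta$. Put $x_c=2\rho'/\Lambda$. Some nonnegative measure $\tilde\nu$ of polynomial growth, with support $\{\tilde x_j:j\ge1\}$, has a potential with zeros $0<\tilde y_1<\tilde y_2<\cdots$ satisfying*
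$$\tilde y_1\le x_c,\qquad \tilde y_{2j+1}\le\max(\tilde x_j,x_c)\quad\text{for all }j\ge1\text{ with }\tilde x_j\le1 .$$

*Proof.* All estimates are uniform in $\theta$, and we write $\phi=\phi_\theta$.

**Step 1: the weights.** Put
$$B_0(x)=2(1-\eta^2/8)\,x^r\hat R_T(q(x)),\qquad B=B_0*E_T(D)\chi,\qquad A(z)=z^r+B(z).$$
Apply (A.4) with $\epsilon$ and $w$ small, depending on $\rho$. It gives $|B(z)|\le(1+|z|)e^{-c\Lambda}$ on the strip. The function $A$ has the parity of $x^r$. By this bound and Cauchy's estimate, it is positive on $(0,\infty)$. Define
$$\tilde\nu=\sum_{j\ge1}\frac{2\pi\,\tilde x_j^rA(\tilde x_j)}{q(\tilde x_j)}\,\delta_{\tilde x_j}.$$
Poisson summation gives $\mu_{\tilde\nu}=A\sum_{m\in\mathbb Z}e^{im\phi}$. Thus
$$x^r\Psi_{\tilde\nu}=B_0*\chi+2\operatorname{Re}R_T*f+2\operatorname{Re}R_T*f^*,\qquad f=Ae^{i\phi},\quad f^*=\frac{Ae^{2i\phi}}{1-e^{i\phi}}, \tag{A.11}$$
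where $f^*$ is a boundary value from the upper half-plane.

Write $\varpi(x)=|x|^r+\Lambda^{-r}$. By Lemma 1(iii), $L_T(q(x))$ has Lipschitz constant at most $C_2\Lambda$. Hence
$$B_0*\chi(x)=B_0(x)+o\big(\varpi(x)\hat R_T(q(x))\big).$$

**Step 2: the oscillating terms.** Let $d(x)=L_T'(q(x))$, so that $\Lambda d=\gamma\kappa^{\gamma-1}+o(1)$. We claim that, uniformly for $|x|\le2$,
$$\frac{R_T*f(x)}{\hat R_T(q(x))}=e^{qd}f(x+id)+o(\varpi(x)),\qquad\frac{R_T*f^*(x)}{\hat R_T(q(x))}=o(\varpi(x)). \tag{A.12}$$

Decompose $f=\int f_y\,dy$, where $f_y(z)=f(z)\Lambda\pi^{-1/2}e^{-\Lambda^2(z-y)^2}$. Put $\beta_1=C_2+\beta_0$. Move the contour defining $\hat f_y$ to height $\pm\rho/\Lambda$ and use (A.10). For $|\operatorname{Im}\xi|\le\beta_1\Lambda$, this gives
$$|e^{i\xi y}\hat f_y(\xi)|\le C_\rho\,\varpi(y)\,e^{-\rho|\operatorname{Re}\xi-q(y)|/\Lambda}. \tag{A.13}$$

In the inversion integral for $R_T*f_y(x)$, move the contour to the side of the real axis given by the sign of $x-y$. Use distance $\beta_0\Lambda$ for $\operatorname{Re}\xi\le\kappa_-\Lambda^2/2$ and distance $\beta_1\Lambda$ to the right of this point, with a vertical segment joining the two parts. By Lemma 1(iii) and (iv), $|\hat R_T|\le C$ on the left part and the segment. On the right part,
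$$|\hat R_T(\xi)|\le C\hat R_T(q(y))e^{C_1|\operatorname{Re}\xi-q(y)|/\Lambda},$$
where $C_1$ is the constant of Lemma 1(iii) for $2\kappa_+$. Take $\rho>C_1$ and $\rho\kappa_-/2>\kappa_+^\gamma$. Then
$$\begin{aligned}|R_T*f_y(x)|&\le C_\rho\Lambda\varpi(y)\big\{e^{-\rho\kappa_-\Lambda/2}e^{-\beta_0\Lambda|x-y|}+\hat R_T(q(y))e^{-\beta_1\Lambda|x-y|}\big\}\\&\le C'_\rho\Lambda\varpi(y)\,\hat R_T(q(x))\,e^{-\beta_0\Lambda|x-y|}.\end{aligned} \tag{A.14}$$

Now keep $\Lambda|x-y|$ bounded and write $q=q(x)$. By Lemma 1(ii), the difference $\hat R_T(\xi)/\hat R_T(q)-e^{-d(\xi-q)}$ tends to zero when $(\xi-q)/\Lambda$ is bounded. Both terms are at most $e^{C_1|\xi-q|/\Lambda}$. Dominated convergence with (A.13) yields
$$R_T*f_y(x)/\hat R_T(q)-e^{qd}f_y(x+id)=o(\Lambda\varpi(x)).$$
Integrate over $y$, using (A.14) and $\varpi(y)\le\varpi(x)(1+\Lambda|x-y|)$. This proves the first claim in (A.12).

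Decompose $f^*$ in the same way. Its denominator is bounded away from zero at heights between $\Lambda^{-2}$ and $\rho/\Lambda$. For $\operatorname{Re}\xi\le2q(y)$, height $\rho/\Lambda$ gives (A.13) with $2q(y)$ in place of $q(y)$. For larger $\operatorname{Re}\xi$, height $\Lambda^{-2}$ gives the bound $C\varpi(y)e^{\operatorname{Re}\xi/\Lambda^2}$. The same inversion contour now gives (A.14) with an extra factor $e^{-c\Lambda}$, since $(2\kappa)^\gamma-\kappa^\gamma\ge\kappa_-^\gamma$. This proves the second claim.

**Step 3: the zeros.** By (A.10),
$$i\phi(x+id)+qd=i\{\phi(x)+s(x)\}+O(1/\rho),\qquad s=-q'd^2/2 .$$
Let $F$ be the standard normal distribution function. The definition of $\bar\kappa_\theta$ gives $s(0)=0$ and
$$s(x)=(1+\eta)\pi\{2F(\Lambda x/\rho)-1\}+o(1),\qquad0\le x\le1+\eta/4 .$$
Put $\psi=\phi+s+r\arg(x+id)$. On this interval, (A.11) and (A.12) give
$$\frac{x^r\Psi_{\tilde\nu}(x)}{2\hat R_T(q(x))|x+id|^r}=\Big(1-\frac{\eta^2}8\Big)\frac{x^r}{|x+id|^r}+\cos\psi(x)+O(1/\rho)+o(1). \tag{A.15}$$
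Choose $\rho$ so that the total error is eventually below $\eta^2/16$. Next choose $\rho'$ so that, for $\rho'/(2\Lambda)\le x\le1+\eta/4$,
$$s(x)\ge(1+\eta/2)\pi,\qquad x/|x+id|\ge1-\eta^2/16.$$

Let $\xi_m$ be the first point $x\ge0$ at which $\psi=m\pi$. Since $\psi(0)\le\pi$, these points increase with $m\ge1$. The sign of (A.15) at $\xi_m$ is $(-1)^m$, so there is a zero $\tilde y_m\in(\xi_m,\xi_{m+1})$. Because $\psi-\phi$ is bounded, $\tilde y_1=O(\Lambda^{-2})$ and $\tilde y_{2j+1}=\tilde x_j+O(\Lambda^{-2})$. This proves the claim for $\tilde y_1$ and for $\tilde x_j\le\rho'/\Lambda$.

If $\rho'/\Lambda<\tilde x_j\le1$, then $\psi(\tilde x_j)>(2j+1)\pi+\eta$. The first point where $\psi=(2j+1)\pi+\eta$ therefore lies in $(\xi_{2j+1},\tilde x_j)$, and it exceeds $\rho'/(2\Lambda)$. There (A.15) is positive, since $1-\cos\eta\ge\eta^2/3$. We may thus choose $\tilde y_{2j+1}<\tilde x_j$. ∎

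### A6. Proof of Theorem 1

**Lower bound.** Suppose that, along a sequence $T\to\infty$, there are atom-free intervals of length $2\pi/(\kappa\Lambda^2)$ whose centers tend to $x\in(0,1)$. Lemma 4 gives $u(x)\ge-\kappa^\gamma$, and Lemma 3 then gives $\kappa\ge\kappa_*(x)$. By compactness, this proves the upper bound on the gaps in (c). It also shows that, for every interval $J\subset[0,1]$,
$$\liminf_{T\to\infty}\frac{2\pi}{\Lambda^2}\#\{j:x_j\in J\}\ge\int_J\kappa_* . \tag{A.16}$$

**Upper bound away from the origin.** Fix $\eta$, and let $n_0$ be the number of atoms in $[0,x_c]$. We claim that
$$j-n_0\le1+\frac{\phi_{1+2\eta}(x_j)}{2\pi}\qquad(n_0<j\le N). \tag{A.17}$$
Consider the continuous function
$$m(\theta)=\min_{j>n_0}\{\phi_\theta(x_j)/(2\pi)-j\}.$$
For $x_c\le x\le1$ we have $\partial_\theta\phi_\theta(x)\ge c\Lambda$. Hence $m(1+2\eta)-m(1+\eta)>1$. If (A.17) fails, there is therefore a $\theta$ with $m(\theta)=-j_1$ for an integer $j_1>n_0$.

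Let $j_0$ attain this minimum, and put $i=j_0-j_1$. Then $i\ge1$, $x_{j_0}=\tilde x_i$, and $x_{j_1+l}\ge\max(\tilde x_l,x_c)$ for $1\le l\le N-j_1$. The potential of $\nu$ vanishes on
$$Y^+=(x_{j_1},\,x_{j_1+1},x_{j_1+1},\,\dots,\,x_{N-1},x_{N-1},\,x_N),$$
a list of length $2(N-j_1)=2i+2(N-j_0)$. By Lemma 7, this list dominates $Y^-=(\tilde y_1,\dots,\tilde y_{2(N-j_1)})$ entry by entry. Apply Lemma 6 with $\nu^+=\nu$, $\nu^-=\tilde\nu$ and $s_0=x_{j_0}$. The resulting contradiction proves (A.17).

**Atoms near the origin.** By (A.17), the interval $(x_c,2x_c)$ contains $O(\Lambda)$ atoms. It therefore contains an atom-free interval of length $c\Lambda^{-2}$. Lemma 4 gives a real point $x=O(1/\Lambda)$ with $|\Phi(x)|\ge e^{-C\Lambda}$.

Since $\gamma\ge1$, we have $\ell(\xi)\ge|\xi|/\Lambda-\Lambda$. By Lemma 1(i) and (A.3), the function $\Phi(z/\Lambda)$ is analytic in $|\operatorname{Im}z|<1/2$ and is at most $e^{C\Lambda}$ in modulus on bounded subsets. Take a fixed rectangle in this strip whose interior contains $[0,2\rho']$ and all the possible points $\Lambda x$. Map it conformally to the unit disc, sending $\Lambda x$ to $0$. The image of $[0,2\rho']$ lies in a fixed smaller disc. Jensen's formula gives $n_0=O(\Lambda)$.

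**Conclusion.** Taking $j=N$ in (A.17) gives
$$\limsup_{T\to\infty}\frac{2\pi N}{\Lambda^2}\le\int_0^1\bar\kappa_{1+2\eta}.$$
Let $\eta\to0$ and combine this with (A.16). The measures $2\pi\Lambda^{-2}\sum_j\delta_{x_j}$ converge weakly to $\kappa_*(x)\,dx$ on $[0,1]$. This proves (a) and (b).

Finally, consider the normalized gaps $(x_{j+1}-x_j)\Lambda^2\kappa_*(x_j)/(2\pi)$ for $x_j\in[\epsilon,1-\epsilon]$. They are uniformly at most $1+o(1)$. Their sum is a Riemann sum, so by (a) and (b) their average tends to $1$. Only $o(N)$ of them can be below $1-\epsilon$. This completes (c). ∎

## References

1. T. Hastie, R. Tibshirani, Varying-coefficient models, *J. Roy. Statist. Soc. Ser. B*, **55** (1993), 757–796.
2. J. Fan, W. Zhang, Statistical estimation in varying coefficient models, *Ann. Statist.*, **27** (1999), 1491–1518.
3. R. Charnigo, B. Hall, C. Srinivasan, A generalized $C_p$ criterion for derivative estimation, *Technometrics*, **53** (2011), 238–253.
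4. Y. Liu, K. De Brabanter, Smoothed nonparametric derivative estimation using weighted difference quotients, *J. Mach. Learn. Res.*, **21** (2020), 1–45.
5. J. Huo, M. Wang, X. Zhou, Nonparametric estimation of coefficient function derivatives in varying coefficient models, AIMS Press, 2025.
6. R. J. Adler, E. Moldavskaya, G. Samorodnitsky, On the existence of paths between points in high level excursion sets of Gaussian random fields, *Ann. Probab.*, **42** (2014), 1020–1053.
7. T. Leinster, E. Roff, The maximum entropy of a metric space, *Q. J. Math.*, **72** (2021), 1271–1309.
8. A. Chakrabarty, G. Samorodnitsky, Asymptotic behaviour of high Gaussian minima, *Stochastic Process. Appl.*, **128** (2018), 2297–2324. arXiv:1605.03064.
9. J. G. Smith, The information capacity of amplitude- and variance-constrained scalar Gaussian channels, *Inform. Control*, **18** (1971), 203–219.
10. A. Dytso, S. Yagli, H. V. Poor, S. Shamai, The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points, *IEEE Trans. Inform. Theory*, **66** (2020), 2006–2022.
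11. M. C. Abbott, B. B. Machta, A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit, *J. Stat. Phys.*, **176** (2019), 214–227.
12. I M. T. H. Firdaus, L. Barletta, A. Dytso, An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel, arXiv:2612.01667, 2026.
13. *Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow*, arXiv:2612.10235, 2026.
14. *Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel*, arXiv:2612.08808, 2026.
15. G. Barles, B. Perthame, Exit time problems in optimal control and vanishing viscosity method, *SIAM J. Control Optim.*, **26** (1988), 1133–1148.
16. S. Karlin, W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, 1966.
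17. I. J. Schoenberg, On Pólya frequency functions II: Variation-diminishing integral operators of the convolution type, *Acta Sci. Math. (Szeged)*, **12** (1950), 97–106.
18. S. Karlin, *Total Positivity*, Vol. I, Stanford University Press, 1968.
19. Y. P. Mack, B. W. Silverman, Weak and strong uniform consistency of kernel regression estimates, *Z. Wahrsch. Verw. Gebiete*, **61** (1982), 405–415.
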